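# Matched Cooperative SGD: Exact Convergence on Heterogeneous Data through Auxiliary Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

When workers hold different data, gossip-based SGD with a constant learning rate converges to a biased point. The usual remedies change the algorithm. This paper shows that the gradient-free auxiliary variables of Cooperative SGD already suffice. On every connected network, one fixed, symmetric, data-independent mixing matrix makes the unmodified update with one local step exact. For $\tau$ local steps, we characterize the bias of every mixing matrix up to absolute constants. Its first-order part vanishes only if all effective resistances between workers equal $1+1/\tau$, and a second-order part is unavoidable when $\tau\ge2$. We then determine, on every network and to within three per machine, how many auxiliary variables the cancellation requires. On rings, tori and hypercubes the answer is $\tau(\chi-1)+O(1)$ per machine, where $\chi$ is the condition number of the graph Laplacian.

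## 1 Introduction

Many distributed training methods alternate local gradient steps with multiplication by a mixing matrix. Wang and Joshi (2018) collected them in the Cooperative SGD framework. Its distinctive ingredient, abstracted from elastic averaging (Zhang et al., 2015), is a set of *auxiliary variables* that are averaged but never compute a gradient. Wang and Joshi studied identically distributed data and used these variables to enlarge the spectral gap and to hide communication. We ask a different question: *can auxiliary variables remove the bias caused by heterogeneous data, and if so, how many does a given network need?*

**Limitations of Fixed Mixing.** With learning rate $\eta$, decentralized gradient descent reaches only an $O(\eta)$ neighborhood of the solution (Yuan et al., 2016). Accordingly, the non-convex bounds of Koloskova et al. (2020) have an error floor proportional to $\eta^2$ times the squared heterogeneity. The recent analysis of Takezawa et al. (2026) improves the noise term but keeps this floor. First-order expansions of the bias are known for periodic averaging (Mangold et al., 2025) and for decentralized SGD (Versini et al., 2026). The bias can be reduced by fitting the matrix to the data (Dandi et al., 2022), or by extrapolating from two runs (Mangold et al., 2025).

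**Exact Methods.** EXTRA (Shi et al., 2015), gradient tracking (Nedić et al., 2017), SCAFFOLD (Karimireddy et al., 2020) and RelaySum (Vogels et al., 2021) remove the bias. They do so with correction terms or relayed messages, which lie outside the framework of a single symmetric mixing matrix. Extra states and non-uniform stationary weights have been used to make averaging faster (Jung et al., 2010; Olesker-Taylor and Zanetti, 2022). To our knowledge, they have not been used to make symmetric gossip exact.

**Main Contributions.** We identify a condition on the mixing matrix, which we call being *matched*, and find what it costs.

1. We give a non-convex convergence bound for all of Cooperative SGD on heterogeneous data, and show that its drift term is tight on quadratics for every mixing matrix (Section 4). For a matched matrix with one local step, the drift is zero and no heterogeneity assumption is needed.
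2. We construct an explicit matched matrix on every connected network (Section 6.1).
3. We determine the least number of auxiliary variables in a matched matrix, on every network with $m$ machines, up to an additive $3m$ (Section 6.2).
4. We characterize the networks on which exactness is possible without negative weights (Section 6.3).

Our subject is what a fixed symmetric matrix can achieve. We do not improve the complexity of unrestricted decentralized optimization, where the exact methods above are generally cheaper.

## 2 Preliminaries

**Notation.** Models are row vectors in $\mathbb R^d$, and $|\cdot|$ is the Euclidean norm. For a matrix or vector $Y$ with $m$ rows $Y_i$, let
$$\overline Y=\frac1m\sum_iY_i,\qquad \|Y\|^2=\frac1m\sum_i|Y_i|^2,\qquad \|Y\|_1=\frac1m\sum_i|Y_i|.$$
The matrix $J$ is the orthogonal projector onto the all-ones vector $\mathbf 1$, in the dimension given by context, and $\Pi=I-J\in\mathbb R^{m\times m}$. The symbols $\lesssim$ and $\asymp$ hide absolute constants.

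**Cooperative SGD.** There are $m\ge2$ workers, and the objective is $F=\frac1m\sum_iF_i$. The algorithm $\mathcal A(\tau,W,v)$ keeps $n=m+v$ models as the rows of a matrix $X$, all initialized at $u_0$. The first $m$ rows belong to the workers, and the others are auxiliary. Let $P$ consist of the first $m$ columns of the $n\times n$ identity.

In round $j$, worker $i$ takes $\tau$ SGD steps on $F_i$, and then all rows are mixed. If row $i$ of $\widehat G_j$ is the mean of the worker's $\tau$ stochastic gradients, then
$$X_{j+1}=W\big(X_j-\eta\tau P\widehat G_j\big).\tag{1}$$
The output $u_j$ is the mean of the $n$ rows of $X_j$. Its effective learning rate is $\eta_{\rm eff}=\eta m/n$.

**Mixing Matrices.** As in Wang and Joshi (2018), $W$ is symmetric, $W\mathbf 1=\mathbf 1$, and $\zeta=\|W-J\|_{\rm op}<1$. Negative entries are allowed. Their optimal elastic-averaging matrix already has one when $m>2$.

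**Networks.** A network $\mathcal G$ is a connected graph on $m$ machines. Machine $i$ hosts worker $i$ and any number of auxiliary variables. A matrix or quadratic form is *$\mathcal G$-local* if it couples only variables whose hosts are equal or adjacent. In particular, auxiliary variables create no new links.

## 3 Matched Mixing Matrices

Let $\Lambda=I-W$, let $\Lambda^+$ be its pseudoinverse, and put
$$\Gamma=P^\top\Lambda^+P,\qquad \rho=\frac{\tau+1}{2\tau}.$$

**Definition 1.** The matrix $W$ is *$\tau$-matched* if $\Gamma g=\rho g$ for all $g\perp\mathbf 1$. In general, its *mismatch* is
$$\delta=\max\{\|(\Gamma-\rho I)g\|_1:\ g\in\mathbb R^m,\ g\perp\mathbf 1,\ \|g\|\le1\}.$$

Regard the weights as conductances. The effective resistance between workers $i$ and $j$ is then $(e_i-e_j)^\top\Gamma(e_i-e_j)$ (see Dörfler and Bullo, 2013). In a matched matrix, all these resistances equal $1+1/\tau$.

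To see why this matters, suppose that a noiseless round returns $X$ to itself, and let $B$ be the matrix of mean gradients in that round. Then $\Lambda X=-\eta\tau WPB$. Since $W\Lambda^+=\Lambda^+-I+J$, it follows that
$$\overline B=0,\qquad P^\top X=\mathbf 1u-\eta\tau(\Gamma-I)B.\tag{2}$$
If $W$ is matched, worker $i$ therefore starts the round at $u+\frac12\eta(\tau-1)B_i$. For $\tau=1$, every worker is exactly at $u$, so $\nabla F(u)=0$. All the disagreement has moved into the auxiliary variables, where no gradient is evaluated. For $\tau\ge2$, each local trajectory is centered at $u$ to first order.

**Remark 1.** The order of the operations in (1) is essential. Under the alternative rule $X\leftarrow WX-\eta PB$, fixed points satisfy $P^\top X=\mathbf 1u-\eta\Gamma B$. Since $\Gamma$ is positive definite on $\mathbf 1^\perp$, the workers then disagree whenever $B\ne0$.

## 4 Unified Convergence Analysis

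### 4.1 Assumptions

1. (Smoothness) Each $\nabla F_i$ is $L$-Lipschitz, and $\Delta=F(u_0)-\inf F<\infty$.
2. (Noise) Given the past, the workers' stochastic gradients are independent and unbiased, with variance at most $\sigma^2$.
3. (Heterogeneity) $\frac1m\sum_i|\nabla F_i(x)-\nabla F(x)|^2\le\kappa^2$ for all $x$.
4. (Hessians) Each $\nabla^2F_i$ is $Q$-Lipschitz.

Let $\kappa_0^2$ be the left side of Assumption 3 at $x=u_0$. We also need two constants that describe $W$ as seen from the workers. With $|W|=(W^2)^{1/2}$, they are
$$A=\max\{1,\|P^\top(I-|W|)^+P\|_{\rm op}\},\qquad N=\frac1m\sum_{s\ge1}\|P^\top(W^s-J)P\|_{\rm F}^2 .$$
They satisfy $N\le A\le1/(1-\zeta)$.

### 4.2 Main Results

Throughout, $c>0$ is a sufficiently small absolute constant. Proofs are in the Supplemental Material.

**Theorem 1 (Convergence on heterogeneous data).** *Run $\mathcal A(\tau,W,v)$ for $R$ rounds, that is, for $K=R\tau$ steps. Under Assumptions 1–4, if*
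$$\eta\tau LA\le c\qquad\text{and}\qquad\eta_{\rm eff}\tau L\le1-\zeta,\tag{3}$$
*then*
$$\frac1R\sum_{j<R}\mathbb E|\nabla F(u_j)|^2\lesssim\underbrace{\frac{\Delta}{\eta_{\rm eff}K}+\frac{\eta_{\rm eff}L\sigma^2}{m}}_{\text{synchronous SGD}}+\underbrace{\eta^2L^2\sigma^2(\tau-1+\tau N)}_{\text{network error}}+\underbrace{\mathcal D^2}_{\text{drift}}+\underbrace{\frac{(\eta\tau L\|\Gamma\|_{\rm op}\kappa_0)^2}{(1-\zeta)R}}_{\text{start-up}},\tag{4}$$
*where*
$$\mathcal D=\eta\tau L\delta\kappa+\eta^2(\tau-1)^2(L^2\kappa+Q\kappa^2).$$
*If $\tau=1$, Assumption 4 is not needed. If in addition $W$ is matched, then $\mathcal D=0$ and Assumption 3 is not needed either.*

**Error decomposition.** For $v=0$ and $\tau=1$, the constant $N$ is the spectral average of Takezawa et al. (2026), and $\delta\le\zeta/(1-\zeta)$. Thus (4) recovers their error floor. The new feature is that heterogeneity enters through $\delta$, which can vanish even when $\zeta$ is close to one. The next theorem shows that $\delta$ is the correct quantity.

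**Theorem 2 (The drift is tight for every matrix).** *Let $\sigma=0$ and $\eta\tau LA\le c$. Consider the scalar objectives $F_i(x)=\frac12h_ix^2+g_ix$ with $h\in[L/2,L]^m$, $g\perp\mathbf 1$ and $\|g\|\le\kappa$. Then $u_j$ converges to a limit $u_\infty$, and*
$$\sup_{h,g}|F'(u_\infty)|\asymp\eta\tau L\delta\kappa+\eta^2(\tau-1)^2L^2\kappa .$$

**Exactness.** In this range of learning rates, Cooperative SGD is free of heterogeneity bias *if and only if* $\tau=1$ and $W$ is matched. For $\tau\ge2$, matched matrices have bias of order $\eta^2$, and no choice of $W$ and $v$ does better.

**Remark 2.** A different output does not help. If $u_j$ is replaced by any fixed affine combination of the $n$ rows, the second-order lower bound persists, and the first-order term vanishes only if $\Pi\Gamma\Pi=\rho\Pi$. The impossibility results of Section 6 use only this weaker condition.

## 5 Consequences for Existing Algorithms

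### 5.1 Elastic Averaging

Elastic averaging ties each worker to one anchor with weight $\alpha$, so $\Gamma=1/\alpha$ on $\mathbf 1^\perp$. Matching requires $\alpha=1/\rho\ge1$, whereas $\zeta<1$ requires $\alpha<2/(m+1)$. Every admissible elasticity therefore has $\delta\gtrsim m$.

Now replace the anchor by $v$ copies that are averaged among themselves, each tied to each worker with weight $\alpha/v$. The eigenvalue that limits $\alpha$ becomes $1-\alpha(1+m/v)$. The matched value $\alpha=1/\rho$ is admissible as soon as $v>\tau m$.

### 5.2 Periodic and Decentralized Averaging

For $v=0$, the only matched matrix is $W=J-\frac{\tau-1}{\tau+1}\Pi$, which needs the complete graph. Auxiliary variables are thus necessary on every other network.

The matrices $J-\zeta\Pi$ give the full-participation version of FedInit (Sun et al., 2023). The optimization bound in that paper covers $\zeta\le\sqrt2/12$ and does not improve with $\zeta$. Theorem 1 shows a gain for $\zeta$ near one.

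**Corollary 1 (Finite horizon).** *Under Assumptions 1–4, let $W=J-(1-\tau^{-1/3})\Pi$ and $\eta=L^{-1}\sqrt{m/K}$. If $\tau\le(c^2K/m^3)^{3/8}$, the left side of (4) is $O(1/\sqrt{mK})$. The implied constant depends only on $L,\Delta,\sigma,\kappa,Q$.*

For plain averaging on heterogeneous data, the corresponding range is $\tau\lesssim(K/m^3)^{1/4}$ (Yu et al., 2019, who do not use Assumption 4).

## 6 Designing Matched Algorithms on a Given Network

### 6.1 Chained Elastic Averaging

We first stretch each elastic link of Section 5.1 along a path. Placing extra mass along paths to a root is an idea used by Olesker-Taylor and Zanetti (2022) to enlarge the spectral gap. Here the paths are kept separate, so that their resistances can be prescribed.

Let $\mathcal G$ have radius $r$. For each machine $i$, fix a walk of exactly $r$ steps, with pauses allowed, to a common center. At position $t\in\{0,\dots,r-1\}$ of this walk, place a *bundle* of $M=16\tau r$ auxiliary variables. At the center, place one further bundle of $mM$ variables.

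For $\xi\in\mathbb R^n$, let $y=P^\top\xi$. Let $w_{i,t}$ be the mean of $\xi$ on bundle $(i,t)$, and let $w_{i,r}=w_*$ be its mean on the central bundle. Let $\operatorname{dev}(\xi)$ be the sum of the squared deviations of auxiliary entries from their bundle means. Define $W=I-\Lambda$ by
$$\xi^\top\Lambda\xi=\sum_i\mathsf E_i+\operatorname{dev}(\xi),\qquad \mathsf E_i=\frac{4\tau}{2\tau+1}(y_i-w_{i,0})^2+4\tau r\sum_{t<r}(w_{i,t}-w_{i,t+1})^2.\tag{5}$$

**Theorem 3 (Matching on every network).** *The matrix defined by (5) is a $\mathcal G$-local, $\tau$-matched mixing matrix. It has $v=16\tau mr(r+1)$, $\ \|\Gamma\|_{\rm op}\le4$, $\ A\le7\tau$ and $1-\zeta\ge m/n$. Its only negative entries are the workers' self-weights.*

Substituting these values into Theorem 1 gives the following.

**Corollary 2 (Exact Cooperative SGD).** *Let $\tau=1$ and $\eta L\le c/7$. Under Assumptions 1 and 2 alone, chained elastic averaging satisfies*
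$$\frac1K\sum_{j<K}\mathbb E|\nabla F(u_j)|^2\lesssim\frac{r^2\Delta}{\eta K}+\frac{\eta L\sigma^2}{mr^2}+\eta^2L^2\sigma^2+\frac{\eta^2L^2r^2\kappa_0^2}{K}.$$

Without noise, the constant rate $\eta=c/(7L)$ gives $O(r^2(L\Delta+\kappa_0^2)/K)$, with no error floor. With noise, tuning $\eta$ gives the linear-speedup leading term $\sqrt{L\Delta\sigma^2/(mK)}$.

### 6.2 The Least Number of Auxiliary Variables

Auxiliary variables divide the effective learning rate by $1+v/m$, so we want as few as possible. Let $v_\tau(\mathcal G)$ be the least $v$ for which a $\mathcal G$-local, $\tau$-matched mixing matrix exists.

This problem has unknown dimension and imposes about $m^2/2$ equalities on a pseudoinverse. We compare it with a semidefinite program of size $O(m)$, in the spirit of Xiao and Boyd (2004). The variables are masses $\mu_i\ge0$ and a $\mathcal G$-local quadratic form $S(y,w)$ on $\mathbb R^m\times\mathbb R^m$, where machine $i$ hosts $y_i$ and $w_i$:
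$$\mathsf S_\tau(\mathcal G)=\inf\Big\{\sum_i\mu_i:\ S(\mathbf 1,\mathbf 1)=0,\ \ \rho^{-1}|\Pi y|^2\le S(y,w)\le2|y|^2+2\sum_i\mu_iw_i^2\ \ \forall y,w\Big\}.\tag{6}$$

**Theorem 4 (The cost of matching).** *For every network and every $\tau\ge1$,*
$$\mathsf S_\tau(\mathcal G)\le v_\tau(\mathcal G)\le\mathsf S_\tau(\mathcal G)+3m .$$

Program (6) asks only that the resistances be small enough. The main step in the proof makes all of them exactly right at a cost of three variables per machine. On standard networks the answer is explicit.

**Theorem 5 (Explicit values).** *Let $\chi$ be the ratio of the largest to the smallest nonzero eigenvalue of the Laplacian of $\mathcal G$, and let $k=\max\{1,\tau(\chi-1)\}$.*

*(a) If $\mathcal G$ is vertex-transitive and edge-transitive, then*
$$k\le1+\frac{v_\tau(\mathcal G)}{m}\le k+3 .$$
*The upper bound holds on every network.*

*(b) On every network, if two nonempty sets $\mathcal U,\mathcal V$ of machines are at distance $D\ge2$, then*
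$$m+v_\tau(\mathcal G)\ge4\tau(D-1)^2\frac{|\mathcal U||\mathcal V|}{|\mathcal U|+|\mathcal V|}.$$

Together with Theorem 3, this gives the following values as $m\to\infty$.

| Network | $v_\tau(\mathcal G)/m$ |
|---|---|
| Hypercube | $\tau(\log_2m-1)+O(1)$ |
| Complete binary tree | $\Theta(\tau\log^2m)$ |
| Square torus | $(2/\pi^2+o(1))\,\tau m$ |
| Ring | $(1/\pi^2+o(1))\,\tau m^2$ |

On the last three networks, chained elastic averaging uses the optimal number of variables up to a constant factor.

### 6.3 The Need for Negative Weights

**Theorem 6 (Nonnegative weights).** *A $\mathcal G$-local, $1$-matched mixing matrix with nonnegative entries exists, for some $v$, if and only if the complement of $\mathcal G$ is disconnected.*

In particular, exactness needs a negative weight on every network of diameter at least three. By Theorem 3, a self-weight of $-1/3$ at each worker is enough.

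## 7 Concluding Remarks

Heterogeneity bias is not inherent in constant-step SGD with a fixed symmetric mixing matrix. It is a mismatch of effective resistances, which auxiliary variables can correct on any network, at a cost that we have determined to within three variables per machine.

This cost is paid in effective learning rate rather than memory. After a change of basis within each machine, the construction of Theorem 4 stores fewer than $4m$ vectors in total. We do not bound the spectral gap of that construction, and our explicit rate is for the chained design. Whether every network has a matched matrix with $v=O(v_\tau(\mathcal G)+m)$ and the rate suggested by that size remains open.

---

# Supplemental Material

## A Proof Preliminaries

Write $\theta=\eta\tau$, $\gamma=\eta_{\rm eff}\tau$ and $\ell=\eta(\tau-1)$, so that $\theta(1-\rho)=\ell/2$. Constants hidden in $\lesssim$ do not depend on $c$. For a random sequence of $m$-row matrices, put
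$$[\![Y]\!]^2=\frac1R\sum_{j<R}\mathbb E\|Y_j\|^2 .$$
For a sequence of single rows, use $|\cdot|$ in place of $\|\cdot\|$. All such quantities below are finite by Assumptions 1 and 2. Define
$$H_s=P^\top(W^s-J)P\quad(s\ge1),\qquad T_s=\sum_{t>s}H_t=P^\top W^{s+1}\Lambda^+P\quad(s\ge0).$$
As in (2), $T_0\Pi=(\Gamma-I)\Pi$.

**Lemma 1.** *We have $0\preceq\Gamma\preceq AI$, and each of $\delta$, $N$ and $\|T_0\|_{\rm op}$ is at most $A$. Also $\|T_s\|_{\rm op}\le\zeta^{s+1}\|\Gamma\|_{\rm op}$. Causal convolution with $(H_s)$ multiplies $[\![\cdot]\!]$ by at most $A$, and causal convolution with $(T_s)$ multiplies it by at most $A/(1-\zeta)$.*

*Proof.* Suppose that $f(1)=0$ and $|f(\lambda)|\le1/(1-|\lambda|)$ at the other eigenvalues of $W$. Then $P^\top f(W)P=C^\top OC$, where $C=((I-|W|)^+)^{1/2}P$ and $\|O\|_{\rm op}\le1$. Hence $\|P^\top f(W)P\|_{\rm op}\le A$.

This bounds $\Gamma$ and $T_0$, and gives $\delta\le\|\Gamma-\rho I\|_{\rm op}\le A$. It also bounds $N$, because $H_s^2\preceq P^\top(W^{2s}-J)P$. Factoring through $(\Lambda^+)^{1/2}P$ instead gives the bound on $T_s$.

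On $|z|=1$, the series $\sum H_sz^s$ and $\sum T_sz^s$ correspond to the functions
$$\frac{\lambda z}{1-\lambda z}\qquad\text{and}\qquad\frac{\lambda}{(1-\lambda)(1-\lambda z)}.$$
Their operator norms are therefore at most $A$ and $A/(1-\zeta)$. Parseval's identity gives the convolution bounds. ∎

## B A Supporting Lemma for Theorem 1

Let $\phi_i(z)$ be the mean of the $\tau$ gradients used by *noiseless* gradient descent on $F_i$ started at $z$. Its Lipschitz constant is at most $L(1+\eta L)^\tau\le2L$. Let $\Phi$ apply $\phi_i$ to row $i$. The next lemma describes the steady state of the workers when the averaged model is held at $u$.

**Lemma 2 (Steady state).** *Let $\theta LA\le c$. For each $u$, the equations*
$$B=\Phi(Z),\qquad Z=\mathbf 1u-\theta(\Gamma-I)\Pi B$$
*have a unique solution $B(u),Z(u)$. If $G$ has rows $g_i=\nabla F_i(u)$, then*
$$\|B(u)-B(u')\|\le4L|u-u'|,\qquad\|B(u)\|\le4\|G\|,\qquad|\overline B(u)-\nabla F(u)|\lesssim c|\nabla F(u)|+\mathcal D .$$

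*Proof.* The equations define a contraction in $B$ with factor at most $2L\theta A\le\frac12$. This gives existence, uniqueness and the first bound.

Along the descent path from $u$, the gradient norm stays below $2|g_i|$. Hence $|\phi_i(u)-g_i|\le2\ell L|g_i|$. It follows that $\|B\|\le2\|G\|+\frac12\|B\|$, which is the second bound.

If $\tau=1$ and $\delta=0$, then $Z=\mathbf 1u$ and $B=G$, and the third bound is trivial. In general,
$$Z=\mathbf 1u+\tfrac\ell2\Pi B-\theta(\Gamma-\rho I)\Pi B .$$
For a standard Gaussian column vector $\psi\in\mathbb R^d$,
$$\|(\Gamma-\rho I)\Pi B\|_1=\sqrt{\pi/2}\;\mathbb E\|(\Gamma-\rho I)\Pi B\psi\|_1\le\sqrt{\pi/2}\;\delta\|B\| .$$
Since $\Phi$ acts row by row,
$$\|B-G\|_1\le2L\|Z-\mathbf 1u\|_1+2\ell L\|G\|\lesssim L(\ell+\theta\delta)\|G\| .$$
Put $Z^\circ=\mathbf 1u+\frac\ell2\Pi G$. Using $\|\Pi Y\|_1\le2\|Y\|_1$, we obtain
$$\|B-\Phi(Z^\circ)\|_1\le2L\|Z-Z^\circ\|_1\lesssim(\ell^2L^2+\theta L\delta)\|G\|.\tag{7}$$

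Let $q_i=g_i-\nabla F(u)$. For $0\le t<\tau$, the descent path from $Z_i^\circ$ is
$$x_t=u+(\ell/2-\eta t)q_i+\nu_t,\qquad\nu_t=-\eta t\nabla F(u)-\eta\sum_{s<t}\big(\nabla F_i(x_s)-g_i\big).$$
The number $\nu=\max_t|\nu_t|$ satisfies $\nu\le\ell|\nabla F(u)|+\ell L(\ell|q_i|/2+\nu)$. Thus $\nu\le2\ell|\nabla F(u)|+\ell^2L|q_i|$.

The offsets $\ell/2-\eta t$ sum to zero, so the linear term in the Taylor expansion of $\nabla F_i$ at $u$ cancels. This leaves
$$|\phi_i(Z_i^\circ)-g_i|\le\tfrac18Q\ell^2|q_i|^2+L\nu .$$
For $\tau=1$ the left side is zero, and Assumption 4 is not used. Average over $i$, add (7), and use $\|G\|\le|\nabla F(u)|+\kappa$ together with $\ell L\le c$ and $\theta L\delta\le c$. ∎

## C Proof of Theorem 1

Let $\mathcal E^2$ be the right side of (4).

### C.1 Decomposition

Let $Z_j=P^\top X_j$. Unrolling (1) gives
$$Z_j=\mathbf 1u_j-\theta\sum_{s=1}^jH_s\widehat G_{j-s}.\tag{8}$$
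Write $\widehat G_j=\Phi(Z_j)+\Xi_j+E_j$. Here $\Xi_j$ is the mean gradient noise in round $j$, and $E_j$ is the mean difference between the true gradients on the noisy and noiseless paths from $Z_j$.

The rows of $\Xi_j$ have mean zero given the earlier rounds. They are orthogonal in expectation across workers and rounds, and each has second moment at most $\sigma^2/\tau$.

For one worker, let $p$ be the largest root-mean-square distance between the two paths over steps $t<\tau$. Then $p\le\ell Lp+\eta\sigma\sqrt{\tau-1}$. Hence
$$[\![E]\!]\le2\eta L\sigma\sqrt{\tau-1}\le2\mathcal E.$$

Define
$$Y_j=Z_j-Z(u_j),\qquad a_j=\Pi B(u_j),\qquad U_j=\Phi(Z_j)-\Phi(Z(u_j))+E_j,\qquad V_j=\mathbf 1\overline B(u_j)+U_j .$$
Then
$$\widehat G_j=a_j+V_j+\Xi_j,\qquad u_{j+1}-u_j=-\gamma(\overline V_j+\overline\Xi_j),\qquad[\![U]\!]\le2L[\![Y]\!]+2\mathcal E.\tag{9}$$
Since $Z(u_j)=\mathbf 1u_j-\theta T_0a_j$, equation (8) becomes
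$$Y_j=-\theta\sum_{s=1}^jH_s(V_{j-s}+\Xi_{j-s})+\theta(\mathcal Ta)_j,\tag{10}$$
where
$$(\mathcal Ta)_j=T_0a_j-\sum_{s=1}^jH_sa_{j-s}=T_ja_0+\sum_{s=0}^{j-1}T_s(a_{j-s}-a_{j-s-1}).\tag{11}$$
The second form is summation by parts. It shows that $Y$ depends on the heterogeneous part $a_j$ only through its initial value and its increments.

### C.2 Bounding $\mathcal Ta$

We separate $u_j$ into a fast and a slow part. Set $e_0=0$ and $e_{j+1}=\zeta e_j+u_{j+1}-u_j$, and let $\tilde u_j=u_j-e_j$. Then $\tilde u_{j+1}-\tilde u_j=(1-\zeta)e_j$. With $\tilde a_j=\Pi B(\tilde u_j)$, Lemma 2 gives
$$\|a_j-\tilde a_j\|\le4L|e_j|,\qquad\|\tilde a_{j+1}-\tilde a_j\|\le4L(1-\zeta)|e_j| .$$
Apply the first form of (11) to $a-\tilde a$ and the second form to $\tilde a$. By Lemma 1,
$$[\![\mathcal Ta]\!]\le12AL[\![e]\!]+\frac{\|\Gamma\|_{\rm op}\|a_0\|}{\sqrt{(1-\zeta)R}}.\tag{12}$$

By (9), orthogonality of the noise, and $\gamma L\le1-\zeta$,
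$$L[\![e]\!]\le\frac{\gamma L}{1-\zeta}[\![V]\!]+\frac{\gamma L\sigma}{\sqrt{m\tau(1-\zeta)}}\le[\![V]\!]+\sqrt{\frac{\eta_{\rm eff}L\sigma^2}{m}}\le[\![V]\!]+\mathcal E .$$

Since $|\nabla F(u_0)|^2\le2L\Delta$, Lemma 2 gives $\|a_0\|^2\le16(\kappa_0^2+2L\Delta)$. Also $\theta L\|\Gamma\|_{\rm op}\le c$ and $L/(1-\zeta)\le1/\gamma$. So $\theta L$ times the last term of (12) is $\lesssim\mathcal E$. Therefore
$$\theta L[\![\mathcal Ta]\!]\lesssim c[\![V]\!]+\mathcal E.$$

### C.3 Final result

In (10), the convolution of $H$ with $V$ has norm at most $A[\![V]\!]$. By orthogonality, its convolution with $\Xi$ has norm at most $\sigma\sqrt{N/\tau}$. Hence $L[\![Y]\!]\lesssim c[\![V]\!]+\mathcal E$, and by (9) the same bound holds for $[\![U]\!]$.

Let $\nabla$ denote the sequence $\nabla F(u_j)$. Lemma 2 gives $[\![V]\!]\lesssim[\![\nabla]\!]+\mathcal E+[\![U]\!]$. For small $c$, we conclude that $[\![U]\!]\lesssim c[\![\nabla]\!]+\mathcal E$. Another use of Lemma 2 gives
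$$[\![\overline V-\nabla]\!]\lesssim c[\![\nabla]\!]+\mathcal E.\tag{13}$$

By smoothness and (9),
$$\mathbb EF(u_{j+1})\le\mathbb EF(u_j)-\gamma\,\mathbb E\langle\nabla F(u_j),\overline V_j\rangle+\gamma^2L\Big(\mathbb E|\overline V_j|^2+\frac{\sigma^2}{m\tau}\Big).$$
Use $\gamma L\le\frac12$ and the identity $-2\langle a,b\rangle+|b|^2=|a-b|^2-|a|^2$, and sum over $j$:
$$[\![\nabla]\!]^2\le\frac{2\Delta}{\eta_{\rm eff}K}+\frac{2\eta_{\rm eff}L\sigma^2}{m}+[\![\overline V-\nabla]\!]^2 .$$
Insert (13). For small $c$, the multiple of $[\![\nabla]\!]^2$ on the right is absorbed by the left side, which proves (4). ∎

## D Proof of Theorem 2 and Remark 2

By scaling, take $L=\kappa=1$. A round is an affine map. Its linear part first shrinks each worker coordinate by $(1-\eta h_i)^\tau$ and then applies $W$. The first factor preserves the norm only of vectors that vanish on the workers, and it fixes these vectors. The second preserves the norm only of constant vectors. So the map is a strict contraction, and the iterates converge to its fixed point.

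Let $q(x)=\frac1\tau\sum_{t<\tau}(1-\eta x)^t$, and define $\omega$ by
$$1/q(x)=1+\ell x/2+\omega(x).$$
On $[0,1]$ we have $q\ge\frac12$ and $|q^{(k)}|\le\ell^k$ for $k\ge1$. Also $q'(0)=-\ell/2$ and $q''(0)=\eta^2(\tau-1)(\tau-2)/3$. It follows that
$$\omega(0)=\omega'(0)=0,\qquad\omega''(0)=\eta^2(\tau^2-1)/6\in[\ell^2/6,\ \ell^2/2],\qquad|\omega'''|\lesssim\ell^3.$$
Thus $\omega''\asymp\ell^2$ and $|\omega|\lesssim\ell^2$ on $[0,1]$.

At the fixed point, a worker starting at $z_i$ has mean gradient $b_i=q(h_i)(h_iz_i+g_i)$. By (2), $b\perp\mathbf 1$ and
$$b_i/q(h_i)+\theta h_i\big((\Gamma-I)b\big)_i=h_iu_\infty+g_i.\tag{14}$$
Averaging over $i$ gives
$$F'(u_\infty)=\overline h\,u_\infty=\frac1m\,b^\top f(h),\qquad f(h)=\Pi\big[\theta(\Gamma-\rho I)h+\omega(h)\big],$$
where $\omega$ acts entrywise. In particular $|u_\infty|\lesssim c\|b\|$, and then (14) gives $\|g-b\|\lesssim c\|b\|$. So $g\mapsto b$ is a linear bijection of $\mathbf 1^\perp$ that changes norms by at most a factor of two. The supremum in the theorem is therefore of the same order as
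$$\mathcal S=\sup_{h\in[1/2,1]^m}\|f(h)\|.$$

By duality, $\delta=\max_{s\in[-1,1]^m}\|\Pi(\Gamma-\rho I)s\|$. This gives $\mathcal S\lesssim\theta\delta+\ell^2$.

For the lower bound, consider $h_0=\frac34\mathbf 1$ and $h_\pm=h_0\pm s/4$, with two choices of $s$.

- If $s$ attains $\delta$, then $2\mathcal S\ge\|f(h_+)-f(h_-)\|\ge\theta\delta/2-O(\ell^2)$.
- If $s$ is the indicator of $\lfloor m/2\rfloor$ workers, then $\|\Pi s\|^2\ge2/9$. The linear part of $f$ cancels in a second difference, so $4\mathcal S\ge\|f(h_+)-2f(h_0)+f(h_-)\|\gtrsim\ell^2$.

Together these give $\mathcal S\gtrsim\theta\delta+\ell^2$, which proves the theorem.

For Remark 2, an output $w^\top X$ with $w^\top\mathbf 1=1$ converges to $u_\infty-\theta p^\top b$, where $p=P^\top W\Lambda^+w$. This replaces $\Gamma-\rho I$ in $f$ by $\Gamma-\rho I-p\mathbf 1^\top$. The second difference is unchanged. The first-order term vanishes only if $\Pi(\Gamma-\rho I-p\mathbf 1^\top)=0$, which implies $\Pi\Gamma\Pi=\rho\Pi$. ∎

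## E Proof of Corollary 1

Here $1-\zeta=\tau^{-1/3}\ge2/(\tau+1)$ and $\Gamma=\Pi/(1+\zeta)$. Hence $N\le A=\tau^{1/3}$, and
$$\delta\le\frac1{1+\zeta}-\rho\le\frac1{1+\zeta}-\frac12\le\frac{\tau^{-1/3}}2.$$
The hypothesis says that $\eta L\tau^{4/3}\le c/m$, so (3) holds.

Up to problem constants, the synchronous terms are $1/\sqrt{mK}$. The network error and the squared first-order drift are $O(m\tau^{4/3}/K)$. The squared second-order drift and the start-up term are $O(m^2\tau^4/K^2)$. Both of these are $O(1/\sqrt{mK})$ in the stated range. ∎

## F Proof of Theorem 3

**Locality and signs.** Consecutive bundles have equal or adjacent hosts, so (5) is local. Weights between different bundles, and between a worker and a bundle, are nonnegative. Inside a bundle of size $b$ whose incident links have total conductance $a$, every entry of $W$ equals $1/b-a/b^2$. This is nonnegative because $a\le b$. A worker's self-weight is $-(2\tau-1)/(2\tau+1)$.

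**Spectrum.** By Cauchy–Schwarz,
$$\frac{4\tau}{2\tau+1}(y-w)^2\le\frac{8\tau}{4\tau+1}y^2+8\tau w^2.$$
Use $(w-w')^2\le2w^2+2w'^2$ on the other links. The square of each bundle mean then receives a coefficient at most the size of its bundle. Hence $\Lambda\preceq\frac{8\tau}{4\tau+1}I$. Every negative eigenvalue $\lambda$ of $W$ therefore satisfies $1/(1-|\lambda|)\le2\tau+\frac12$.

The first link of a chain has resistance $\frac{2\tau+1}{4\tau}$, and the other links have total resistance $\frac1{4\tau}$. The sum is $\rho\le1$. By Cauchy–Schwarz, $(y_i-w_*)^2\le\mathsf E_i$ and $(w_{i,t}-w_*)^2\le\mathsf E_i/(4\tau)$. Summing over all variables gives
$$|\xi-w_*\mathbf 1|^2\le(1+4r^2)\,\xi^\top\Lambda\xi.\tag{15}$$
Thus $W$ is a mixing matrix, and $1/(1-\zeta)\le\max\{1+4r^2,\ 2\tau+\frac12\}\le n/m$.

For $\xi\perp\mathbf 1$, inequality (15) gives $nw_*^2\le(n/m)\,\xi^\top\Lambda\xi$. Hence
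$$|y|\le|y-w_*\mathbf 1|+\sqrt m\,|w_*|\le2(\xi^\top\Lambda\xi)^{1/2},$$
which means that $\|\Gamma\|_{\rm op}\le4$. Splitting the spectrum by sign gives $A\le4+2\tau+\frac12\le7\tau$.

**Matching.** Given $g\perp\mathbf 1$, let $\xi$ be constant on bundles, with $y_i=\rho g_i$ and $w_{i,t}=g_i(r-t)/(4\tau r)$. Every link of chain $i$ carries current $g_i$, and these currents cancel at the center. So $\Lambda\xi=Pg$. The entries of $\xi$ sum to a multiple of $\sum_ig_i=0$. Thus $\xi=\Lambda^+Pg$ and $\Gamma g=\rho g$. ∎

## G Proof of Theorem 4

### G.1 Lower bound

Suppose that $W$ is local and $\Pi\Gamma\Pi=\rho\Pi$. For $\xi\in\mathbb R^n$, put $g=\Pi P^\top\xi$. Since $Pg\perp\ker\Lambda$, Cauchy–Schwarz gives
$$|g|^4=\langle Pg,\xi\rangle^2\le(g^\top\Gamma g)(\xi^\top\Lambda\xi)=\rho|g|^2\,\xi^\top\Lambda\xi.$$
Therefore
$$\Lambda\succeq\rho^{-1}P\Pi P^\top.\tag{16}$$

Let $\mu_i$ be the number of auxiliary variables on machine $i$. Define $S(y,w)=\xi^\top\Lambda\xi$, where $\xi$ equals $y_i$ on worker $i$ and $w_i$ on every auxiliary variable of machine $i$. By (16) and $\Lambda\preceq2I$, the pair $(S,\mu)$ is feasible for (6). Its cost is $v$.

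### G.2 A strictly feasible point

Apply G.1 to the matrix of Theorem 3, in which every machine hosts an auxiliary variable. The resulting form vanishes only on multiples of $(\mathbf 1,\mathbf 1)$, and it satisfies the upper constraint strictly. Multiply it by a factor slightly larger than one. Then take a convex combination with a nearly optimal point of (6).

This yields a feasible pair $(S,\mu)$ with $\sum_i\mu_i<\mathsf S_\tau(\mathcal G)+1$ and two further properties:

(i) The form $S(y,w)-\rho^{-1}|\Pi y|^2$ vanishes only on multiples of $(\mathbf 1,\mathbf 1)$.

(ii) The upper constraint is strict for $(y,w)\ne0$.

### G.3 From inequality to equality

**Variables.** Fix a rooted spanning tree of $\mathcal G$, and let $d_i$ be the number of children of $i$. Give machine $i$
$$v_i=\lfloor\mu_i\rfloor+d_i+2$$
auxiliary variables. Since $\sum_id_i=m-1$, the total is less than $\mathsf S_\tau(\mathcal G)+3m$.

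Let $\epsilon>0$ be small, and put $\mu_i'=v_i\cos^2\epsilon-\sin^2\epsilon>0$. On the auxiliary space $\mathbb R^{v_i}$ of machine $i$, choose orthonormal coordinates
$$s_i,\qquad\sqrt{\mu_i'}\,w_i,\qquad(z_j)_{j\text{ a child of }i},\qquad o_i\in\mathbb R^{\lfloor\mu_i\rfloor},$$
in which the all-ones vector has
$$s_i=\tan\epsilon,\qquad w_i=1/\cos\epsilon,\qquad z=0,\qquad o_i=0.\tag{17}$$
Such coordinates exist because the vector (17) has squared norm $\tan^2\epsilon+\mu_i'/\cos^2\epsilon=v_i$.

The variables $z$ describe a flow on the tree, much like the dual variables of primal–dual methods. With $z_{\rm root}=0$, let
$$(\partial z)_i=z_i-\sum_{j\text{ a child of }i}z_j.$$
The map $\partial$ is a bijection from $\mathbb R^{m-1}$ onto $\mathbf 1^\perp$.

**The matrix.** Let $y$ be the worker coordinates, and put $x=y\cos\epsilon+s\sin\epsilon$. Define $W=I-\Lambda$ by
$$\xi^\top\Lambda\xi=S(x,w)+\rho^{-1}\big(|y|^2-|x|^2+|s-\epsilon\,\partial z|^2\big)+|o|^2.\tag{18}$$
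This form is local. Indeed, $x_i$ involves only machine $i$, and $(s-\epsilon\,\partial z)_i$ involves only machine $i$ and its parent.

We have $|Jy|^2+|Js|^2=|Jx|^2+|J(s\cos\epsilon-y\sin\epsilon)|^2$. Splitting each vector in (18) into its $J$ and $\Pi$ parts therefore gives
$$\xi^\top\Lambda\xi=\rho^{-1}|\Pi y|^2+\big[S(x,w)-\rho^{-1}|\Pi x|^2\big]+\rho^{-1}|J(s\cos\epsilon-y\sin\epsilon)|^2+\rho^{-1}|\Pi s-\epsilon\,\partial z|^2+|o|^2.\tag{19}$$
All five terms are nonnegative.

**It is a mixing matrix.** Suppose that (19) vanishes. Then $y$ is constant, and by (i), $x=w$ is constant. Hence $s$ is constant, $s=y\tan\epsilon$, $w=y/\cos\epsilon$, $z=0$ and $o=0$. Conversely, (19) vanishes on such vectors. By (17), the kernel of $\Lambda$ is exactly the span of the all-ones vector.

As $\epsilon\to0$, the matrix of (18) in our orthonormal coordinates tends to that of $S(y,w)+\rho^{-1}|s|^2+|o|^2$, with $\mu_i'=v_i\ge\mu_i$. By (ii) and $\rho>\frac12$, all eigenvalues of this limit are less than two. Hence $\Lambda\prec2I$ for small $\epsilon>0$, and so $\zeta<1$.

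**It is matched.** Given $g\perp\mathbf 1$, define $\xi$ by
$$y=g,\qquad s=-g\cot\epsilon,\qquad w=0,\qquad z=\partial^{-1}s/\epsilon,\qquad o=0.$$
Then $x=0$, and the last four terms of (19) vanish. So $\xi$ lies in the kernel of the positive semidefinite matrix $\Lambda-\rho^{-1}P\Pi P^\top$. That is, $\Lambda\xi=\rho^{-1}Pg$.

By (17), $\langle\xi,\mathbf 1\rangle=\sum_ig_i+\tan\epsilon\sum_is_i=0$. Thus $\Lambda^+Pg=\rho\xi$, and $\Gamma g=\rho g$. ∎

The coordinates $o$ start at zero and stay there. Only the $4m-1$ rows $y,s,w,z$ need to be stored, as claimed in Section 7.

## H Proof of Theorem 5

**Upper bound in (a).** Let $\widehat{\mathcal L}$ be the Laplacian of $\mathcal G$ divided by its largest eigenvalue, so that $\Pi/\chi\preceq\widehat{\mathcal L}\preceq I$. Take $\mu_i=k-1$ and $x=(y+(k-1)w)/k$, and define
$$S(y,w)=\frac{2(k-1)}k|y-w|^2+2k\,x^\top\widehat{\mathcal L}x .$$
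This form is local and vanishes at $(\mathbf 1,\mathbf 1)$. Its first term equals $2|y|^2+2(k-1)|w|^2-2k|x|^2$, so the upper constraint in (6) holds.

Since $y=x+\frac{k-1}k(y-w)$, Cauchy–Schwarz gives
$$|\Pi y|^2\le\frac{\chi+k-1}{2k}\,S(y,w)\le\rho\,S(y,w).$$
Thus $\mathsf S_\tau(\mathcal G)\le m(k-1)$, and Theorem 4 applies.

**Lower bound in (a).** We use symmetry in the way that is standard for fastest mixing chains (Boyd et al., 2009). Let $\Sigma$ and $\Sigma'$ be the projectors onto the eigenspaces of the smallest nonzero and the largest Laplacian eigenvalues, each scaled to have trace $m$.

By transitivity, both have unit diagonal and are constant on edges. The eigenvalue equation shows that the value on edges is $1-\lambda/\deg$, where $\lambda$ is the respective eigenvalue and $\deg$ is the degree. Hence, on the diagonal and on edges,
$$\Sigma=(1-1/\chi)\mathbf 1\mathbf 1^\top+\Sigma'/\chi.\tag{20}$$

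Let $W$ be local and matched. Put $\mathsf M(\xi)=\xi^\top(I+W)\xi$, and note that $I+W\succeq2J$. Let $\xi$ equal $\tau+1$ on workers and $1$ on auxiliary variables, so that $\mathbf 1^\top\xi=n+m\tau$.

Let $f,f'$ be centered Gaussian vectors with covariances $\Sigma,\Sigma'$. Write $f\xi$ for the vector obtained by multiplying each entry of $\xi$ by the value of $f$ at its host. By locality and (20),
$$\mathbb E\,\mathsf M(f\xi)=\Big(1-\frac1\chi\Big)\mathsf M(\xi)+\frac1\chi\mathbb E\,\mathsf M(f'\xi)\ge\Big(1-\frac1\chi\Big)\frac{2(n+m\tau)^2}n .$$
On the other hand, $f\perp\mathbf 1$ almost surely, so (16) gives
$$\mathbb E\,\mathsf M(f\xi)\le2v+m(\tau+1)^2(2-\rho^{-1})=2(n+m\tau).$$
Comparing the two bounds yields $n\ge m\tau(\chi-1)$. Since also $n\ge m$, we have $n\ge mk$.

**Part (b).** We adapt the Chebyshev polynomial method of Chung et al. (1994). Let $\mathrm{Ch}_{D-1}$ be the Chebyshev polynomial of degree $D-1$, and put
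$$p(\lambda)=\frac{1+\lambda}{1-\lambda}\cdot\frac{1-\mathrm{Ch}_{D-1}(\lambda)}2,\qquad g_\pm=P\Big(\frac{\mathbf 1_{\mathcal U}}{|\mathcal U|}\pm\frac{\mathbf 1_{\mathcal V}}{|\mathcal V|}\Big).$$
Then $p$ is a polynomial of degree $D-1$ with $p(1)=(D-1)^2$, and $0\le p(\lambda)\le\frac{1+\lambda}{1-\lambda}$ on $[-1,1)$.

By locality, $p(W)$ does not couple $\mathcal U$ with $\mathcal V$. Since $\mathbf 1^\top g_+=2$ and $\mathbf 1^\top g_-=0$,
$$\frac{4(D-1)^2}n\le g_+^\top p(W)g_+=g_-^\top p(W)g_-\le g_-^\top(2\Lambda^+-I)g_-=\frac1\tau\Big(\frac1{|\mathcal U|}+\frac1{|\mathcal V|}\Big).$$
Rearranging gives the claim. ∎

## I Proof of Theorem 6

**Sufficiency.** Split the machines into nonempty sets $\mathcal U,\mathcal V$ such that all cross pairs are adjacent. Give each cross pair of workers weight $1/m$. On one machine of $\mathcal V$, place $|\mathcal U|$ auxiliary variables, each with weight $1/m$ to every worker of $\mathcal U$ and with self-weight $|\mathcal V|/m$. Do the same with the roles of the two sets exchanged.

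The resulting matrix is local, symmetric, stochastic, irreducible and aperiodic. Given $g\perp\mathbf 1$, let $\xi$ equal $g$ on the workers. On the two auxiliary groups, let it equal the mean of $g$ over $\mathcal U$ and over $\mathcal V$, respectively. Then $\Lambda\xi=Pg$ and $\xi\perp\mathbf 1$, so $\Gamma g=g$.

**Necessity.** Let $W$ be nonnegative, local and $1$-matched, and put $W_0=P^\top WP$. By (16), $W_0\preceq J$.

Suppose first that $W_0=0$. Then the positive semidefinite form $\Lambda-P\Pi P^\top$ vanishes at every vector $P(e_i-e_j)$, so $WP(e_i-e_j)=0$. All workers thus have the same column in $W$, and some auxiliary variable is coupled to all of them. Its host is an isolated vertex of the complement of $\mathcal G$.

Now suppose that $W_0\ne0$, and put $a=W_0\mathbf 1$. If $a_i=0$, then row $i$ of $W_0$ vanishes. The vector $x=me_i-\mathbf 1$ is then orthogonal to $\mathbf 1$ and has $x^\top W_0x=\mathbf 1^\top a>0$, which contradicts $W_0\preceq J$. So all entries of $a$ are positive.

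Since $W_0\preceq J$, the matrix $W_0$ has only one positive eigenvalue. The reverse Cauchy–Schwarz inequality for such forms gives
$$C:=\frac{aa^\top}{\mathbf 1^\top a}-W_0\succeq0.$$
For distinct non-adjacent $i,j$, the vector $x=e_i/a_i-e_j/a_j$ has $a^\top x=0$ and $x^\top W_0x\ge0$. Hence $Cx=0$, and so $W_0x=0$.

If the complement of $\mathcal G$ were connected, all the vectors $W_0e_i/a_i$ would therefore coincide. Then $W_0=aa^\top/\mathbf 1^\top a$ would have only positive entries, so $\mathcal G$ would be complete. The complement of a complete graph on $m\ge2$ vertices is disconnected, which is a contradiction. ∎
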